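# Fixed effects that change the Jacobian of the link have minimax rate $\sqrt{\log n}/n$ in densely observed functional nonlinear mixed effects models

Claude

*Autonomous unpublished manuscript*

**Abstract:** In functional linear mixed models with an unspecified covariance operator, no spatial resolution makes the worst-case error for a fixed effect smaller than $n^{-1/2}$, where $n$ is the number of subjects. We show that a nonlinear link can square the effective sample size. Suppose that each subject has as many visits as random effects, that the link is smoothly invertible, and that a fixed effect function is identified by the Jacobian of the link up to a constant factor. The Gaussian random effects have an unknown covariance, assumed only to be Hölder continuous and nondegenerate of some finite order. If the smoothness of the fixed effect exceeds that order and the grid size is a sufficiently large power of $n$, we construct an estimator with uniform error of order $\sqrt{\log n}/n$. When the order exceeds two and the link satisfies a growth condition, this rate is optimal, even for noiseless data. The same estimator remains root-$n$ consistent under any dependence between random effects and covariates whose likelihood ratio satisfies two moment conditions. For an unknown, sufficiently smooth link, the log-Jacobian is estimable up to a constant at a rate arbitrarily close to $1/n$.

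**MSC2020 subject classifications:** 62G05, 62G20, 62C20, 62R10.

**Keywords and phrases:** Functional random effect, generalized variance, minimax rate, rearrangement inequality, selection bias.

## 1. Introduction

Longitudinal imaging studies measure many locations on relatively few subjects, each seen at a few visits. Established theory for functional data says that locations can replace subjects only up to a point. Once the grid is dense, mean functions and regression coefficients are estimated at rate $n^{-1/2}$ [7, 22, 23, 24].

Kong, Luo, Xie, Zhu and Zhu [14], building on [16], study a model in which fixed and random effect functions enter through a nonlinear link. Separating the coordinates that carry a random effect from those that do not, we write it as
$$
y_{i,j}(s_m)=f\{\phi_i(s_m),\vartheta(s_m),x_{i,j}\}+\varepsilon_{i,j}(s_m),\qquad s_m=m/M,\quad m=0,\dots,M. \tag{1}
$$
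Here $i=1,\dots,n$ indexes subjects and $j$ indexes visits. The process $\phi_i:[0,1]\to\mathbb R^q$ is Gaussian with unknown mean and covariance, and $\vartheta:[0,1]\to\mathbb R^p$ is common to all subjects. In the application of [14], $f$ is a modified Gompertz curve, $q=2$, and $\vartheta$ consists of the two growth rates on which the test for an age effect is based.

We take $j=1,\dots,q$. In this design a subject's random effects can reproduce all of its visits, so no residual is left to inform about $\vartheta$. It is also typical of the data in [14], where at least 69 of the 116 children have exactly two scans. Our upper bounds apply with more visits by discarding the extra ones.

Kong et al. propose greater power as a main benefit of the nonlinear link. Their theory, however, is on the same scale as the linear theory: their test detects alternatives of size $n^{-\kappa/2}$ with $\kappa<1$. We ask how much the link can really gain. The answer is governed by its Jacobian with respect to the random effects. Under the assumptions of Section 3, which include a polynomially dense grid and a nondegenerate covariance, we obtain three results.

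First, a smooth fixed effect that is identified by the Jacobian, up to a constant factor, can be estimated uniformly at rate $\sqrt{\log n}/n$. The detectable range becomes $\kappa<2$. Under two further conditions we prove a matching lower bound, including the logarithm.

Second, the same estimator is root-$n$ consistent when the random effects depend on the covariates in an unknown way, subject to moment bounds on a likelihood ratio. Cohort effects and informative visit times create such dependence. In a linear model it destroys identifiability.

Third, the link need not be known. If it is sufficiently smooth, its Jacobian can be estimated up to a constant factor at a rate arbitrarily close to $1/n$.

The method compares sample generalized variances across groups of subjects after inverting a candidate link. Its ingredients have precedents.

- Balancing a residual determinant against a Jacobian goes back to Box and Cox [4]. For scalar responses, estimating the transformation has a first-order cost [2].
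- Fixed-domain theory shows that local scale parameters can be learned from one path [18, 21], as can the Jacobian of a deformation of the domain [1]. These results use a parametric or locally stationary covariance.
- The log-determinant of a Gaussian sample covariance is pivotal up to a shift [6].
- Invariant tests of row covariance are powerless once columns outnumber rows [12], which suggests an effective sample size of $n^2$.

Two difficulties remain. Under a wrong nonlinear link the transformed data are not Gaussian, and the covariance is too ill-conditioned for linearization. We control their generalized variance by a rearrangement inequality [5, 8], following its use in stochastic geometry by Paouris and Pivovarov [17]. For the lower bound, a nonlinear distortion must be hidden from every procedure along a whole continuum of locations. We do this with a random covariance built from a matrix Brownian motion. To our knowledge, the resulting rate is new for functional mixed models.

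Section 2 presents the procedures, Section 3 their asymptotic properties, and Section 4 two examples. Proofs are in the Appendix.

## 2. Methodology

### 2.1. Estimation procedure

Let $x_i\in\mathbb R^k$ collect the covariates of the $q$ visits. Put
$$
F_\theta(\phi,x)=\{f(\phi,\theta,x_j)\}_{j\le q},\qquad u_i(s)=F_{\vartheta(s)}\{\phi_i(s),x_i\}.
$$
The parameter $\theta$ ranges over a closed cube $\Theta\subset[-B,B]^p$. Fix a closed cube $\mathcal Y\subset\mathbb R^q$ and a compact set $\mathcal X\subset\mathbb R^k$, and let $\mathcal Z=\mathcal Y\times\mathcal X$. On $\mathcal Z$, let $G_\theta(\cdot,x)$ be the inverse of $F_\theta(\cdot,x)$, and define
$$
\ell_\theta(y,x)=\log|\det\partial_yG_\theta(y,x)|.
$$
With the constants $B,\gamma,\nu,\alpha$ of Section 3, set
$$
a_0=\max\Big\{1+\frac6\gamma,\ \frac{\alpha+15}{\alpha-\nu}\Big\},\qquad h=n^{-a_0},\qquad \rho=h^\nu n^{-13},\qquad \eta=h^\nu n^{-15}.
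$$
We work separately at each *anchor* $s\in\{0,1/n,\dots,1-1/n\}$, using the locations $t_m=s+mh$, $m=0,\dots,n$. There are three steps.

In the first step, we remove the measurement error. Let $\hat u_i(t)$ be the average of the vectors $\{y_{i,j}(s_m)\}_{j\le q}$ over grid points within $M^{-1/2}$ of $t$.

In the second step, we form groups of subjects, using a cell size $b\le1$. Partition $\mathcal Y$ into congruent closed cubes $I$ whose diameter is at most $b$ and of order $b$. Cover $\mathcal X$ by $O(b^{-k})$ sets $\mathcal X'=\{x\in\mathcal X:|x-x'|\le b\}$ with $x'\in\mathcal X$. A *cell* is a product $\mathcal C=I\times\mathcal X'$. Its *core* is $I'\times\mathcal X'$, where $I'$ is the cube concentric with $I$ of half the side length.

Let $N$ be the smallest number of points $(\hat u_i(s),x_i)$ in any core, and let $r=\lfloor N/(4q)\rfloor$. The *group* of $\mathcal C$ consists of the first $N$ subjects in its core.

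In the third step, we compare candidates. A *candidate* is a sequence $g=(g_0,\dots,g_n)$ of maps $\mathcal Z\to\mathbb R^q$, where $g_m$ is a proposed inverse link at $t_m$. Put $\ell_g=\log|\det\partial_yg_0|$. For the group of $\mathcal C$, let $Z_m$ be the $N\times q$ matrix with rows $g_m\{\hat u_i(t_m),x_i\}^\top$, and let $Z_{0:m}=[\mathbf 1,Z_0,\dots,Z_m]$. Define
$$
R_{\mathcal C}(g)=\frac1{2r}\log\frac{\det(Z_{0:r}^\top Z_{0:r}+\rho^2\mathrm I)}{\det(Z_{0:0}^\top Z_{0:0}+\rho^2\mathrm I)}.
$$
Given a finite set $\mathcal G$ of candidates, let $\hat g$ minimize over $\mathcal G$ the discrepancy
$$
\mathcal D(g)=\max_{\mathcal C,\mathcal C'}\ \max_{g'\in\mathcal G}\Big\{R_{\mathcal C'}(g)-R_{\mathcal C}(g')+\min_{\mathcal C}(\ell_{g'}-\ell_g)\Big\}. \tag{2}
$$
Here the outer maximum is over pairs of cells, and the inner minimum is over the points of $\mathcal C$. If $r=0$ or a required $\hat u_i(t_m)$ lies outside $\mathcal Y$, choose $\hat g$ arbitrarily. Selection by pairwise comparison is in the spirit of Birgé [3].

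For model (1), take $g_m=G_{\pi\{P(mh)\}}$. Here $\pi$ is the projection onto $\Theta$, and $P$ ranges over polynomials of degree less than $\alpha$ with coefficients in $\eta\mathbb Z^p\cap[-B-1,B+1]^p$. If $\hat P$ is the selected polynomial, set $\hat\vartheta=\pi\{\hat P(0)\}$ on $[s,s+1/n)$, closing the last interval at $1$.

### 2.2. Inference procedure

For $K\ge1$, define
$$
\delta_n(K)=\frac{\sqrt{\log n}}{n}+\sqrt{\frac{\log K}{n}}.
$$
The number $K$ measures departure from the Gaussian model, and $K=1$ is the setting of [14]. With $C$ as in Theorem 3.1, our simultaneous confidence band has center $\hat\vartheta$ and radius $C\delta_n(K)$. A global hypothesis about $\vartheta$ is rejected when no function satisfying it lies in the band. The estimator itself does not use $K$.

## 3. Asymptotic properties

Fix $B\ge1$, $\gamma\in(0,1]$, $\nu>0$ and an integer $\alpha>\nu$, and put $a_1=4(a_0\nu+18)/\gamma$. The errors in (1) are independent centered Gaussian variables with variances at most $B$, independent of all $(x_i,\phi_i)$. We write $\operatorname{osc}_E$ for the supremum minus the infimum over a set $E$.

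**Assumption 3.1.** There is a reference law $P_0$ under which $x$ and $\phi$ are independent, $\phi$ is a continuous Gaussian process, and the following hold.

(a) $E_0|\phi(s)|^2\le B$ and $E_0|\phi(s)-\phi(t)|^2\le B|s-t|^{2\gamma}$.

(b) For all $h\in(0,1]$, $r\ge0$, $0\le s\le1-rh$ and $v_0,\dots,v_r\in\mathbb R^q$,
$$
\operatorname{var}_0\sum_{m=0}^r v_m^\top\phi(s+mh)\ge B^{-1}h^{2\nu}\sum_{m=0}^r|v_m|^2.
$$

(c) $P_0(x\in\mathcal X,\ |x-x'|\le b)\ge b^k/B$ for all $x'\in\mathcal X$ and $b\in(0,1]$.

**Assumption 3.2.** The pairs $(x_i,\phi_i)$ are independent with common law $P$. The density $w=dP/dP_0$ exists and satisfies $E_0w^2\le K$ and $E_0w^{-1}\le K$, where $1\le K\le B$.

**Assumption 3.3.** For $x\in\mathcal X$, the map $F_\theta(\phi,x)$ is $C^1$ in $(\phi,\theta)$, with gradient bounded by $Be^{B|\phi|}$. For $(y,x,\theta)\in\mathcal Z\times\Theta$, the equation $F_\theta(\phi,x)=y$ has exactly one solution $G_\theta(y,x)$. The map $G$ has a $C^2$ extension to a neighborhood of $\mathcal Z\times\Theta$.

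**Assumption 3.4.** $\operatorname{osc}_{\mathcal Z}(\ell_\theta-\ell_{\theta'})\ge|\theta-\theta'|/B$ for all $\theta,\theta'\in\Theta$.

**Assumption 3.5.** The function $\vartheta:[0,1]\to\Theta$ has continuous derivatives of orders $1,\dots,\alpha$, all bounded by $B$.

**Remark 3.1.** By Parseval's identity, condition (b) holds, for large $B$, for every stationary process whose spectral density is at least $c(1+|\omega|)^{-2\nu-1}\mathrm I$. This includes Matérn processes of smoothness at most $\nu$. The condition is preserved when any independent Gaussian process is added, so it imposes no stationarity and no common roughness of the coordinates. It excludes covariances that are analytic or of finite rank.

For $K>1$, the random effects may be non-Gaussian and dependent on $x$, and $w$ is unknown. Assumption 3.4 is the substantive condition. It says that changing $\theta$ does more than multiply the Jacobian by a constant.

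**Theorem 3.1.** *Fix a link satisfying Assumptions 3.3 and 3.4, and let $b$ be a sufficiently small constant. There is a constant $C$ such that, for every model satisfying Assumptions 3.1, 3.2 and 3.5 and every $M\ge n^{a_1}$,*
$$
P\Big\{\sup_{0\le s\le1}|\hat\vartheta(s)-\vartheta(s)|>C\delta_n(K)\Big\}\le C/n.
$$

**Remark 3.2.** The band of Section 2.2 therefore has coverage at least $1-C/n$. Both error probabilities of the test are at most $C/n$ when the alternative is at uniform distance more than $2C\delta_n(K)$ from the null. The rate is $\sqrt{\log n}/n$ for $K=1$ and $n^{-1/2}$ for fixed $K>1$.

**Remark 3.3.** Both conclusions fail in the linear model $u_i=\phi_i+x_i\vartheta$ with $q=p=1$ and $|x_i|\le1$, where $\ell_\theta=0$. Take $\vartheta$ constant and $\phi_i=\phi_i^\circ+\xi_i$, with an independent $\xi_i\sim N(0,1)$. Even if $\phi_i^\circ$ is revealed, the data reduce to $\xi_i+x_i\vartheta$, so the error is at least of order $n^{-1/2}$. Moreover, tilting the law by $\exp(\delta x\xi-\delta^2x^2/2)$ satisfies Assumption 3.2 with $K=e^{\delta^2}$, and has the same effect as replacing $\vartheta$ by $\vartheta+\delta$. Thus $\vartheta$ is not identified when $K>1$.

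For the lower bound, we need a change in $\theta$ to be reproducible by a controlled change in the random effects.

**Assumption 3.6.** There are an interior point $\theta_0$ of $\Theta$, a unit vector $e$ and a map $V$ such that
$$
F_{\theta_0+\delta e}(\phi,x)=F_{\theta_0}\{\phi+\delta V(\phi,x,\delta),x\}
$$
for all $\phi$, all $x$ in the support of the covariates, and all $\delta$ in a neighborhood of zero. The map $V$ is $C^2$ in $(\phi,\delta)$. Uniformly in $(x,\delta)$, the functions $V,\partial_\delta V,\partial_\delta^2V$ are $O(1+|\phi|)$, and $\partial_\phi V,\partial_\phi^2V,\partial_\phi\partial_\delta V$ are bounded.

**Theorem 3.2.** *Let $\nu>2$ and let $B$ be sufficiently large. Fix a link and a covariate law satisfying Assumptions 3.1(c) and 3.6. There is $c>0$ such that*
$$
\liminf_{n\to\infty}\ \inf_{\tilde\vartheta}\ \sup\ P\Big\{\sup_s|\tilde\vartheta(s)-\vartheta(s)|\ge c\frac{\sqrt{\log n}}n\Big\}\ge\frac12.
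$$
*The supremum is over models satisfying Assumptions 3.1, 3.2 and 3.5 with $K=1$. The infimum is over all estimators based on the complete noiseless data $\{x_i,u_i(\cdot)\}_{i\le n}$.*

**Remark 3.4.** The proof allows randomized estimators, so the bound also holds for noisy data on any grid. Under the assumptions of both theorems, the minimax rate is exactly $\sqrt{\log n}/n$. The least favorable covariances converge uniformly to one fixed covariance.

Finally, suppose that $u_i(s)=F\{\phi_i(s),x_i\}$ with $F$ unknown. Let $\mathcal X$ be a cube. Let $\mathcal H_D$ be the class of maps $g:\mathcal Z\to\mathbb R^q$ that are injective in $y$ and satisfy $\|g\|_{C^D}\le B$ and $|\det\partial_yg|\ge1/B$.

**Theorem 3.3.** *For each $\kappa\in(0,1)$ there are constants $D,a_2,C$ and an estimator $\hat\ell$ with the following property. Suppose that Assumptions 3.1–3.3 hold, with no parameter $\theta$, that $G\in\mathcal H_D$, and that $M\ge n^{a_2}$. Then, with probability at least $1-C/n$,*
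$$
\operatorname{osc}_{\mathcal Z}\big(\hat\ell-\log|\det\partial_yG|\big)\le Cn^\kappa\delta_n(K).
$$

**Remark 3.5.** The exponents $a_1,a_2$ and the constants are large and have not been optimized. The theorems describe what dense sampling makes possible, and are not a prescription for moderate grids. We do not claim that the term involving $K$ is optimal, and we do not treat designs with fewer visits than random effects.

## 4. Examples

### 4.1. The modified Gompertz model

The model fitted in [14] has link
$$
f=\phi_1\exp(-\phi_2\beta_3^{x}+\beta_4x),
$$
where $x$ is age and $\theta=(\beta_3,\beta_4)$. Take $\Theta\subset(0,1)\times\mathbb R$ and $\mathcal Y\subset(0,\infty)^2$, with bounded ages $x_1<x_2$. Put $d=x_2-x_1$ and $\lambda=(1-\beta_3^d)^{-1}$.

After taking logarithms, the equation $F_\theta(\phi,x)=y$ is a nonsingular linear system in $(\log\phi_1,\phi_2)$. Hence Assumption 3.3 holds for large $B$. Since $\det\partial_\phi F_\theta=y_1y_2(\beta_3^{x_1}-\beta_3^{x_2})/\phi_1$,
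$$
\ell_\theta=\lambda\log(y_2/y_1)-(\beta_4+\log\beta_3)x_1-\lambda\beta_4d+\log\lambda-\log y_2.
$$
Suppose that $\mathcal X$ contains two schedules with the same gap $d$ and different baseline ages. Varying $y_1$ determines $\lambda$, and hence $\beta_3$. Varying $x_1$ determines $\beta_4+\log\beta_3$. Both inversions are Lipschitz, so Assumption 3.4 holds.

Assumption 3.6 holds in the direction of $\beta_4$, with
$$
\phi+\delta V=\big(\phi_1e^{\delta(x_1+\lambda d)},\ \phi_2+\delta\lambda d\,\beta_3^{-x_1}\big).
$$
Both theorems thus apply. For $\alpha>\nu>2$ and $M\ge n^{a_1}$, two scans per child give the pair of growth rate functions the minimax rate $\sqrt{\log n}/n$.

### 4.2. An unknown single-index link

Let $f=\psi(x^\top\phi)$ with $\psi$ unknown and strictly monotone. Two of the three simulation links in [14] have this form. Let $\mathcal X$ be a cube of invertible $q\times q$ design matrices. Then
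$$
\log|\det\partial_yG|=\sum_j\log|(\psi^{-1})'(y_j)|-\log|\det x|.
$$
Under the conditions of Theorem 3.3 with $K=1$, integrating $\exp\hat\ell$ in $y_1$ estimates $\psi^{-1}$ on an interval, up to an affine map, at rate $n^{-1+\kappa}\sqrt{\log n}$.

## Appendix

Constants $c,C$ may change from line to line and are uniform over the model classes. We take $n$ sufficiently large.

### A.1. Proofs of supporting lemmas

A function $\Psi:(\mathbb R^q)^N\to[0,\infty)$ is *Steiner concave* if the map $t\mapsto\Psi(y_1+t_1e,\dots,y_N+t_Ne)$ is even and quasi-concave on $\mathbb R^N$, for every unit vector $e$ and all $y_i\perp e$. We use Christ's form [8] of the Rogers–Brascamp–Lieb–Luttinger inequality; see [17, Theorem 3.8]. For such $\Psi$ and sets $E_i$ of finite volume,
$$
\int_{E_1\times\dots\times E_N}\Psi\le\int_{E_1^*\times\dots\times E_N^*}\Psi, \tag{3}
$$
where $E_i^*$ is the centered ball with the volume of $E_i$. Let $\mathcal W_d$ denote a standard $q\times q$ Wishart matrix with $d$ degrees of freedom.

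**Lemma A.1.** *Let $\xi_1,\dots,\xi_N$ be independent $N(0,\mathrm I_q)$ vectors, and let $Q$ be an orthogonal projection of $\mathbb R^N$ with rank at least $d\ge q$. Let $z_i:O_i\to\mathbb R^q$ be injective $C^1$ maps on open subsets of $\mathbb R^q$, with $|\det Dz_i|\ge J_0>0$. If $Z$ has rows $z_i(\xi_i)^\top$, then for all $t\geq0$,*
$$
\operatorname{pr}\{\xi_i\in O_i\text{ for all }i,\ \det(Z^\top QZ)\le t\}\le\operatorname{pr}(J_0^2\det\mathcal W_d\le t).
$$

*Proof.* By rescaling and passing to a smaller projection, we may assume that $J_0=1$ and that $Q$ has rank $d$. Let $\Psi=1\{\det(Z^\top QZ)\le t\}$, regarded as a function of the rows. In an orthonormal basis ending with $e$, write $Z=[Y,v]$. Then
$$
\det(Z^\top QZ)=\det(Y^\top QY)\operatorname{dist}\{Qv,\operatorname{col}(QY)\}^2.
$$
This is a nonnegative quadratic form in $v$, so $\Psi$ is Steiner concave.

The standard Gaussian law is a mixture of uniform laws on centered balls. Condition on these balls, $B_1,\dots,B_N$. By change of variables, the law of $z_i(\xi_i)$ restricted to $\{\xi_i\in O_i\}$ has a density $f_i\le1/|B_i|$ with $\int f_i\le1$.

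The integral $\int\Psi\prod f_i$ is linear in each $f_i$, with a nonnegative kernel. By the bathtub principle, applied to one factor at a time, it is at most the supremum of $\int\Psi\prod(1_{E_i}/|B_i|)$ over sets with $|E_i|=|B_i|$. By (3), this supremum is attained at $E_i=B_i$. Averaging over the balls gives the probability of the same event when every $z_i$ is the identity. In that case $Z^\top QZ\sim\mathcal W_d$. ∎

The next two lemmas serve both upper bounds. They use Assumptions 3.1 and 3.2, the inequalities
$$
a_0\ge1+6/\gamma,\qquad M\ge n^{4(a_0\nu+18)/\gamma},\qquad n^{-1/\{5(q+k)\}}\le b\le1,
$$
and the following two conditions, for some constant $C_0$.

**(L)** We have $u_i(s)=F^s\{\phi_i(s),x_i\}$. For $x\in\mathcal X$, the map $F^s$ is $C^1$ in $(\phi,s)$, with gradient at most $C_0e^{C_0|\phi|}$. On $\mathcal Z$, the equation $F^s(\phi,x)=y$ has a unique solution $G^s(y,x)$, which is $C^1$. With $\ell^s=\log|\det\partial_yG^s|$, the functions $G^s,\partial_yG^s,\ell^s$ are bounded by $C_0$, and $|\ell^s-\ell^t|\le C_0|s-t|$.

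**(G)** For each $g\in\mathcal G$, every $g_m$ is $C^1$ and injective in $y$, and
$$
|\partial_yg_m|\le C_0,\qquad|\ell_g|\le C_0,\qquad\big|\log|\det\partial_yg_m|-\ell_g\big|\le C_0/n.
$$
For each anchor $s$, some $g^*\in\mathcal G$ satisfies $\max_m|g_m^*-G^{t_m}|\le C_0\eta$ and $|\ell_{g^*}-\ell^s|\le C_0/n$.

The *ideal groups* are those formed with $u_i(s)$ in place of $\hat u_i(s)$. From now on, $N$ and $r$ refer to them. For an ideal group, let $X_m$ have rows $\phi_i(t_m)^\top$, and put $X_{0:m}=[\mathbf 1,X_0,\dots,X_m]$.

**Lemma A.2.** *With probability at least $1-C/n$, the following hold for all anchors and cells.*

*(i) For all $m\le n$ and all $i$ with $x_i\in\mathcal X$, we have $|u_i(t_m)-u_i(s)|\le C/n$ and $|\hat u_i(t_m)-u_i(t_m)|\le\eta$.*

*(ii) The groups coincide with the ideal groups, and $N\ge N_0:=cnb^{2(q+k)}$.*

*(iii) $\rho^2\operatorname{tr}\{(X_{0:r}^\top X_{0:r})^{-1}\}\le1/n$.*

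*Proof.* For an event $E$ concerning one subject, the Cauchy–Schwarz inequality gives
$$
P_0(E)^2/K\le P(E)\le\{KP_0(E)\}^{1/2}. \tag{4}
$$

(i) By Kolmogorov's continuity theorem and Gaussian concentration, the $C^{\gamma/2}$ norm of $\phi$ has uniformly sub-Gaussian tails under $P_0$. By (4), the same is true under $P$. With the required probability, all subjects therefore satisfy $\|\phi_i\|_\infty\le(\log n)/C_0$ and $|\phi_i(t)-\phi_i(t')|\le n|t-t'|^{\gamma/2}$. Condition (L) then gives
$$
|u_i(t)-u_i(t')|\le Cn^2|t-t'|^{\gamma/2}.
$$
The first claim follows because $nh\le n^{-6/\gamma}$. The $O(n^3)$ averaged errors are Gaussian with variance $O(M^{-1/2})$, so all are at most $nM^{-1/4}$ with the required probability. Hence $|\hat u_i(t_m)-u_i(t_m)|\le Cn^2M^{-\gamma/4}\le\eta$.

(ii) Under $P_0$, the covariance of $\phi(s)$ lies between $B^{-1}\mathrm I$ and $B\mathrm I$. By (L), given $x\in\mathcal X$, the density of $u(s)$ on $\mathcal Y$ is bounded above and below by positive constants.

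The event that $x\in\mathcal X$ and $u(s)$ is within $\eta$ of the boundary of some $I'$ thus has $P_0$-probability at most $C\eta/b\le Cn^{-12}$. Its $P$-probability is at most $Cn^{-6}$. A union bound over subjects and anchors, together with (i), shows that the groups coincide.

By (4) and Assumption 3.1(c), every core has $P$-probability at least $cb^{2(q+k)}\ge n^{-1/2}$. There are at most $n$ cells, so Chernoff's bound gives $N\ge N_0$.

(iii) Fix a value of $r$. For a unit vector $v=(v_0,v')$, let
$$
Y=v^\top\{1,\phi(t_0)^\top,\dots,\phi(t_r)^\top\}^\top.
$$
Assumption 3.1 gives $\operatorname{var}_0Y\ge h^{2\nu}|v'|^2/B$ and $1\le|E_0Y|+C\sqrt n\,|v'|$. Hence $E_0Y^2\ge ch^{2\nu}/n$. Every Gaussian variable satisfies $\operatorname{pr}(|Y|\le t)\le Ct/(EY^2)^{1/2}$. By (4), conditionally on membership in a core, the $P$-probability of $|Y|\le h^\nu n^{-12}$ is at most $Cn^{-21/4}$.

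Extend the sample to an infinite independent sequence. Form a square matrix $X'$ from the rows of the first $1+q(r+1)$ subjects in the core. These rows are independent. Apply the preceding bound to each row, with $v$ orthogonal to the other rows. Take a union bound over at most $n^4$ choices of row, value of $r$, cell and anchor. With probability at least $1-Cn^{-5/4}$, every row is at distance at least $h^\nu n^{-12}$ from the span of the others.

The trace of $(X'^\top X')^{-1}$ is the sum of the inverse squares of these distances, so it is at most $n^{25}h^{-2\nu}$. Since $1+q(r+1)\le N$, we have $X_{0:r}^\top X_{0:r}\succeq X'^\top X'$, and (iii) follows. ∎

**Lemma A.3.** *Let*
$$
e_n=b^{-2(q+k)}n^{-1}(\log|\mathcal G|+\log n+n\log K)^{1/2}.
$$
*With probability at least $1-C/n$, at every anchor the function $\Delta=\ell_{\hat g}-\ell^s$ satisfies*
$$
\operatorname{osc}_{\mathcal Z}\Delta\le Ce_n+2\max_{\mathcal C}\operatorname{osc}_{\mathcal C}\Delta.
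$$

*Proof.* Since $\Delta$ is bounded, we may assume that $e_n$ is smaller than any given constant. We proceed in four steps.

*First, we study noiseless statistics under $P_0$.* Fix an anchor and a cell $\mathcal C=I\times\mathcal X'$. Let $\mathcal F_m$ be generated by $x_i,\phi_i(t_0),\dots,\phi_i(t_m)$ for $i\le n$. The ideal groups, $N$ and $r$ are $\mathcal F_0$-measurable. We work on $\{N\ge N_0\}$.

Gaussian conditioning gives
$$
\phi_i(t_m)=\mu_{im}+T_m\xi_{im}.
$$
Here $T_m$ is deterministic and positive definite. The $\xi_{im}$ are independent standard Gaussian vectors, independent of $\mathcal F_{m-1}$. The mean $\mu_{im}$ is an affine function of $\phi_i(t_0),\dots,\phi_i(t_{m-1})$, with coefficients common to all subjects.

Let $Q_m^*$ project onto the orthogonal complement of the columns of $X_{0:m-1}$. It annihilates the conditional means and almost surely has rank $d_m=N-1-qm$. Therefore, given $\mathcal F_0$,
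$$
S_{\mathcal C}^*:=\sum_{m=1}^r\log\det(X_m^\top Q_m^*X_m)\ \sim\ \sum_{m=1}^r\{2\log\det T_m+\log\det\mathcal W_{d_m}\},
$$
with independent Wishart matrices. In particular, $\bar R=E_0(S_{\mathcal C}^*\mid\mathcal F_0)/(2r)$ is the same for all cells.

By Bartlett's decomposition, the random part is a sum of $qr$ independent log-chi-square variables, each with at least $N/2$ degrees of freedom. The trigamma function is at most $2/x$ for $x\ge1$. Hence, for $|\lambda|\le N/8$,
$$
\log E_0\big[\exp\{\lambda(S_{\mathcal C}^*-2r\bar R)\}\mid\mathcal F_0\big]\le8qr\lambda^2/N. \tag{5}
$$

Now fix $g\in\mathcal G$, and form $Z_m$ with $u_i$ in place of $\hat u_i$. Let $Q_m$ project onto the orthogonal complement of the columns of $Z_{0:m-1}$. Put
$$
S_{\mathcal C}(g)=\sum_{m=1}^r\log\det(Z_m^\top Q_mZ_m),
$$
with value $+\infty$ if some $u_i(t_m)$ in the group leaves the interior of $I$.

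The projection $Q_m$ is $\mathcal F_{m-1}$-measurable and has rank at least $d_m$. The $i$th row of $Z_m$ is the image of $\xi_{im}$ under
$$
z_i(\xi)=g_m\{F^{t_m}(\mu_{im}+T_m\xi,x_i),x_i\}.
$$
Restrict this map to the open set where the value of $F^{t_m}$ is interior to $I$. There it is injective and $C^1$, and
$$
|\det Dz_i|\ge e^{\beta}\det T_m,\qquad \beta:=\min_{\mathcal C}(\ell_g-\ell^s)-2C_0/n.
$$
Apply Lemma A.1 conditionally, for $m=r,r-1,\dots,1$. For $0<\lambda\le N/8$, this gives
$$
E_0\{e^{-\lambda S_{\mathcal C}(g)}\mid\mathcal F_0\}\le e^{-2r\lambda\beta}E_0\{e^{-\lambda S_{\mathcal C}^*}\mid\mathcal F_0\}.
$$
Let $0<t\le q$, and use Markov's inequality and (5) with $\lambda=Nt/(8q)$. Each of the inequalities
$$
\frac{S_{\mathcal C}^*}{2r}\le\bar R+t,\qquad\frac{S_{\mathcal C}(g)}{2r}\ge\bar R+\beta-t \tag{6}
$$
then fails with conditional probability at most $\exp\{-Nrt^2/(8q)\}$.

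*Second, we change measure.* Let $E$ be the event that, at some anchor with $N\ge N_0$, one of the inequalities (6) fails for some cell and candidate. By the Cauchy–Schwarz inequality for the product laws,
$$
P^{\otimes n}(E)^2\le K^nP_0^{\otimes n}(E)\le2K^nn^2|\mathcal G|\exp(-cN_0^2t^2).
$$
Choosing $t=Ce_n$ gives $P^{\otimes n}(E)\le1/n$.

*Third, we return to the observed statistics.* Work outside $E$ and on the event of Lemma A.2. For the members of a group, all $u_i(t_m)$ and $\hat u_i(t_m)$ are then interior to $I$.

The function $\sigma\mapsto\log(\sigma^2+\rho^2)$ is $1/\rho$-Lipschitz. An entrywise change of $C\eta$ in the data matrix moves each singular value by at most $Cn\eta$. It therefore changes $R_{\mathcal C}$ by at most $Cn\eta/\rho=C/n$. At this cost we may replace $\hat u_i$ by $u_i$. For $g^*$, we may also replace $Z_m$ by $X_m$.

The ratio of determinants in $R_{\mathcal C}(g)$ is the determinant of a Schur complement. Schur complements are monotone in the matrix, so removing the ridge cannot increase it. For the noiseless matrices, the logarithm of this ratio is thus at least $S_{\mathcal C}(g)$. In the other direction,
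$$
\log\det(X^\top X+\rho^2\mathrm I)\le\log\det(X^\top X)+\rho^2\operatorname{tr}\{(X^\top X)^{-1}\}.
$$
By Lemma A.2(iii), the logarithm of the ratio formed from the $X_m$ is at most $S_{\mathcal C}^*+1/n$. Combining these facts with (6) and (G), we obtain, for $\epsilon=Ce_n$ and all cells and candidates,
$$
R_{\mathcal C}(g^*)\le\bar R+\epsilon,\qquad R_{\mathcal C}(g)\ge\bar R+\min_{\mathcal C}(\ell_g-\ell_{g^*})-\epsilon. \tag{7}
$$

*Fourth, we use the definition of $\hat g$.* By (7), $\mathcal D(g^*)\le2\epsilon$, and so $\mathcal D(\hat g)\le2\epsilon$. Put $\Delta^*=\ell_{\hat g}-\ell_{g^*}$. Taking $g'=g^*$ in (2) and using (7) again, we find that for all pairs of cells,
$$
2\epsilon\ge R_{\mathcal C'}(\hat g)-R_{\mathcal C}(g^*)-\max_{\mathcal C}\Delta^*\ge\min_{\mathcal C'}\Delta^*-\max_{\mathcal C}\Delta^*-2\epsilon.
$$
Choose $\mathcal C'$ and $\mathcal C$ to contain a maximizer and a minimizer of $\Delta^*$, respectively. Since $|\Delta-\Delta^*|\le C_0/n$, the lemma follows. ∎

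For the lower bound, let $W$ be a standard Brownian motion in $\mathbb R^L$. Let $\mathbf W$ be an independent $L\times L$ matrix of independent standard Brownian motions. On $[0,1]$, define a matrix process $A$ and a $C^1$ path $\Gamma$ by
$$
dA=L^{-1/2}A\,d\mathbf W,\qquad d\dot\Gamma=L^{-1/4}A\,dW,\qquad A(0)=\mathrm I,\quad\Gamma(0)=\dot\Gamma(0)=0. \tag{8}
$$
Write $\|\cdot\|_m$ for the Schatten $m$-norm.

**Lemma A.4.** *For an absolute constant $C$,*
$$
\sup_tE\{\|A(t)\|_8^8+\|A(t)^{-1}\|_8^8\}\le CL,\qquad E\sup_t|\dot\Gamma(t)|^8\le CL^2.
$$

*Proof.* Let $S=A^\top A$. By Itô's formula, the drift of $\operatorname{tr}S^4$ is $L^{-1}$ times the sum, over matrix units $E_{ij}$, of the coefficient of $z^2$ in
$$
\operatorname{tr}\big[\{(\mathrm I+zE_{ij})^\top S(\mathrm I+zE_{ij})\}^4\big].
$$
After summation there are 28 terms. Each equals $\operatorname{tr}S^4$ or $\operatorname{tr}S^a\operatorname{tr}S^{4-a}$ for some $0\le a\le4$, and is therefore at most $L\operatorname{tr}S^4$. Localization and Gronwall's inequality give $E\|A\|_8^8\le CL$.

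The inverse transpose solves
$$
dA^{-\top}=-L^{-1/2}A^{-\top}d\mathbf W^\top+L^{-1}A^{-\top}dt,
$$
so the same argument applies to it. Finally, the Burkholder–Davis–Gundy inequality, whose constant does not depend on dimension, gives
$$
E\sup_t|\dot\Gamma|^8\le CL^{-2}\sup_tE\|A\|_2^8\le CL\sup_tE\|A\|_8^8\le CL^2.\qquad∎
$$

### A.2. Proof of Theorem 3.1

Assumptions 3.3 and 3.5 give (L) with $F^s=F_{\vartheta(s)}$. The determinant of $\partial_yG_\theta$ is nonzero by the chain rule, and is bounded away from zero by compactness.

The candidates of Section 2.1 satisfy $\log|\mathcal G|\le C\log n$ and $|P(mh)-P(0)|\le Cnh$. Rounding the coefficients of the Taylor polynomial of $\vartheta$ at $s$ gives a polynomial $P$ with
$$
\max_m|P(mh)-\vartheta(t_m)|\le C\{(nh)^\alpha+\eta\}\le C\eta,
$$
by the choice of $a_0$. Hence (G) holds.

The function $\partial_\theta\ell_\theta$ is uniformly continuous. For a sufficiently small constant $b$, every cell therefore satisfies
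$$
\operatorname{osc}_{\mathcal C}(\ell_\theta-\ell_{\theta'})\le|\theta-\theta'|/(4B).
$$
Lemma A.3 and Assumption 3.4 now give, at all anchors,
$$
B^{-1}|\hat\vartheta(s)-\vartheta(s)|\le C\delta_n(K)+(2B)^{-1}|\hat\vartheta(s)-\vartheta(s)|.
$$
Between anchors, $\vartheta$ changes by at most $B/n$. This proves the theorem. ∎

### A.3. Proof of Theorem 3.2

We construct a prior on the covariance, absorb a change in $\vartheta$ into that prior, and bound the cost of doing so.

*First, the prior.* Let $\phi_i^\circ$ be independent copies of a process whose coordinates are independent Matérn processes of smoothness $\nu$. Its paths are $C^2$, its $C^2$ norm has all moments, and it satisfies Assumption 3.1(a) and (b) with $B/2$ in place of $B$.

Put $L=4nq$ and $J=\lfloor n^{1/(5\alpha)}\rfloor$. Choose smooth functions $\psi,\chi$ with compact support in $(0,1)$, such that $0\le\psi\le1=\max\psi$ and $\chi=1$ on the support of $\psi$. Let $\Gamma_1,\dots,\Gamma_J$ be independent copies of $\Gamma$ in (8). On the $j$th window, parametrized by $s=(j-1+t)/J$, define
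$$
\Lambda(s)=\chi(t)\Gamma_j(t).
$$
Let $\Xi$ be an $nq\times L$ matrix of independent $N(0,1/L)$ entries, with $q\times L$ blocks $\Xi_i$. Take $\Lambda$, $\Xi$, the $\phi_i^\circ$ and the covariates to be independent, and set
$$
\phi_i(s)=\phi_i^\circ(s)+\Xi_i\Lambda(s).
$$
Given $\Lambda$, these are independent and identically distributed Gaussian processes. Their covariance is that of $\phi^\circ$ plus $L^{-1}\Lambda(s)^\top\Lambda(s')\mathrm I_q$. By Lemma A.4,
$$
L^{-1}\|\Lambda\|_{C^1}^2=O_p(J^{9/4}L^{-1/2})=o_p(1).
$$
Thus Assumption 3.1 holds with prior probability tending to one.

Let $\delta=c_1\sqrt{\log n}/n$ and $\vartheta_0\equiv\theta_0$. For $j\ge1$, let $\vartheta_j=\theta_0+\delta\psi(t)e$ on window $j$, and $\vartheta_j=\theta_0$ elsewhere. Since $\delta J^\alpha\to0$, these functions satisfy Assumption 3.5. They are pairwise at uniform distance $\delta$.

Condition on $\mathcal E=\{\Xi,(x_i,\phi_i^\circ)_{i\le n}\}$, and put $m_i=1+\|\phi_i^\circ\|_{C^2}$. By the standard bounds for Gaussian matrices [9] and the law of large numbers, with probability tending to one the singular values of $\Xi$ lie in $[1/4,2]$ and $\sum_im_i^4\le Cn$. Fix such an $\mathcal E$. Let $\bar P_j$ be the conditional law of the data under $\vartheta_j$, with $\Lambda$ integrated out.

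*Second, absorbing the alternative.* Fix $j\ge1$, and write $\Gamma=\Gamma_j$ and $s=(j-1+t)/J$. With $\Xi^+=\Xi^\top(\Xi\Xi^\top)^{-1}$, define
$$
H(t,z)=\delta\psi(t)\,\Xi^+\big[V\{\phi_i^\circ(s)+\Xi_iz,\ x_i,\ \delta\psi(t)\}\big]_{i\le n},\qquad\tilde\Gamma(t)=\Gamma(t)+H\{t,\Gamma(t)\}.
$$
We have $\Xi\Xi^+=\mathrm I$, and $\chi=1$ wherever $\psi\ne0$. By Assumption 3.6, the data generated by $\vartheta_j$ are exactly those generated by $\vartheta_0$ with $\Gamma_j$ replaced by $\tilde\Gamma$. Therefore
$$
\mathrm{KL}(\bar P_j,\bar P_0)\le\mathrm{KL}\{\operatorname{law}(\tilde\Gamma),\operatorname{law}(\Gamma)\}. \tag{9}
$$

Evaluate the derivatives of $H$ at $\{t,\Gamma(t)\}$, and put
$$
U=\mathrm I+H_z,\qquad\tilde A=UA,\qquad\zeta=H_{tt}+2H_{tz}\dot\Gamma+H_{zz}(\dot\Gamma,\dot\Gamma).
$$
The process $U$ has $C^1$ paths, and $\|U-\mathrm I\|_{\rm op}\le C\delta\le1/2$. Since $\dot{\tilde\Gamma}=U\dot\Gamma+H_t$,
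$$
d\dot{\tilde\Gamma}=L^{-1/4}\tilde A\,dW+\zeta\,dt,\qquad d\tilde A=L^{-1/2}\tilde A\,d\mathbf W+\dot UA\,dt.
$$
Because $\psi$ vanishes near zero, the initial values are unchanged. Hence $(\tilde A,\tilde\Gamma)$ solves the same system (8), driven by
$$
\tilde W=W+L^{1/4}\!\int_0^\cdot\tilde A^{-1}\zeta\,dt,\qquad\tilde{\mathbf W}=\mathbf W+L^{1/2}\!\int_0^\cdot\tilde A^{-1}\dot UA\,dt.
$$
The random frame $A$ has turned a change of diffusion coefficient into a change of drift. Moving frames serve a related purpose in Driver's quasi-invariance theorem [10].

*Third, the cost.* Euler approximations of the linear system (8) converge in probability for both sets of drivers. The two solutions are therefore the same measurable function of their drivers.

We use Föllmer's inequality [11, 15]. If $v$ is progressively measurable, the divergence of the law of $W+\int v$ from Wiener measure is at most $\frac12E\int|v|^2$. Together with (9), it gives
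$$
\mathrm{KL}(\bar P_j,\bar P_0)\le\frac12\int_0^1E\big\{L^{1/2}|\tilde A^{-1}\zeta|^2+L\|\tilde A^{-1}\dot UA\|_2^2\big\}\,dt. \tag{10}
$$

By Assumption 3.6, we can write $\dot U=\delta\,\Xi^+\operatorname{diag}(U_i')\,\Xi$ and $\zeta=\delta\,\Xi^+(\zeta_i)_{i\le n}$, with blocks satisfying
$$
|U_i'|\le C(m_i+|\Xi_i\dot\Gamma|),\qquad|\zeta_i|\le C(m_i^2+|\Xi_i\Gamma|+|\Xi_i\dot\Gamma|^2).
$$
Since $\sum_i|\Xi_i\dot\Gamma|^4\le|\Xi\dot\Gamma|^4\le16|\dot\Gamma|^4$, it follows that
$$
\|\dot U\|_4^4\le C\delta^4(n+|\dot\Gamma|^4),\qquad|\zeta|\le C\delta(\sqrt n+|\Gamma|+|\dot\Gamma|^2).
$$
Lemma A.4 yields $E\|\dot U\|_4^4\le C\delta^4L$ and $E|\zeta|^4\le C\delta^4L^2$. Hölder's inequality, for Schatten norms and for expectations, now gives
$$
E|\tilde A^{-1}\zeta|^2\le C(E\|A^{-1}\|_8^8)^{1/4}(E|\zeta|^4)^{1/2}\le C\delta^2L^{5/4},
$$
$$
E\|\tilde A^{-1}\dot UA\|_2^2\le C(E\|A^{-1}\|_8^8)^{1/4}(E\|\dot U\|_4^4)^{1/2}(E\|A\|_8^8)^{1/4}\le C\delta^2L.
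$$
By (10), $\mathrm{KL}(\bar P_j,\bar P_0)\le Cn^2\delta^2=Cc_1^2\log n$.

*Finally, Fano's inequality* [19]. For any estimator, the events $\{\|\tilde\vartheta-\vartheta_j\|_\infty<\delta/2\}$ are disjoint. Hence, for sufficiently small $c_1$,
$$
\frac1J\sum_{j=1}^J\bar P_j(\|\tilde\vartheta-\vartheta_j\|_\infty<\delta/2)\le\frac{Cc_1^2\log n+\log2}{\log J}\le\frac14.
$$
Integrate over $\mathcal E$, and discard the vanishing prior mass of those $\Lambda$ that violate Assumption 3.1. Some admissible pair $(\Lambda,\vartheta_j)$ then has error at least $\delta/2$ with probability at least $3/4-o(1)$. ∎

### A.4. Proof of Theorem 3.3

Put $d=q+k$, and take
$$
a_0=1+6/\gamma,\qquad a_2=4(a_0\nu+18)/\gamma,\qquad b=n^{-\kappa/(5d)}.
$$
Let $\mathcal G$ be a smallest $\eta$-net of $\mathcal H_D$ in the $C^1$ norm, chosen within $\mathcal H_D$. Regard its elements as constant sequences. Set $\hat\ell=\ell_{\hat g}$, computed at the anchor $s=0$. Conditions (L) and (G) hold.

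The Kolmogorov–Tikhomirov entropy bound [13; 20, Theorem 2.7.1], applied to the maps and their first derivatives, gives $\log|\mathcal G|\le C\eta^{-d/(D-1)}$. Choose $D\ge3$ so large that $\eta^{-d/(D-1)}\le n^\kappa$ and $b^{D-1}\le1/n$. Then $e_n\le Cn^\kappa\delta_n(K)$.

Let $\omega=\operatorname{osc}_{\mathcal Z}\Delta$. The function $\Delta$ is bounded in $C^{D-1}$. The Landau–Kolmogorov interpolation inequality, applied to $\Delta-\min\Delta$, gives $\|\nabla\Delta\|_\infty\le C\omega^{1-1/(D-1)}$. Cells have diameter at most $3b$, so Lemma A.3 yields
$$
\omega\le Ce_n+Cb\,\omega^{1-1/(D-1)}.
$$
One of the two terms on the right is at least $\omega/2$. Consequently $\omega\le C(e_n+b^{D-1})\le Cn^\kappa\delta_n(K)$. ∎

## References

[1] Anderes, E. and Chatterjee, S. (2009). Consistent estimates of deformed isotropic Gaussian random fields on the plane. *Annals of Statistics* **37**.

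[2] Bickel, P. J. and Doksum, K. A. (1981). An analysis of transformations revisited. *Journal of the American Statistical Association* **76**.

[3] Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **65**.

[4] Box, G. E. P. and Cox, D. R. (1964). An analysis of transformations. *Journal of the Royal Statistical Society, Series B* **26**.

[5] Brascamp, H. J., Lieb, E. H., and Luttinger, J. M. (1974). A general rearrangement inequality for multiple integrals. *Journal of Functional Analysis* **17**.

[6] Cai, T. T., Liang, T., and Zhou, H. H. (2015). Law of log determinant of sample covariance matrix and optimal estimation of differential entropy for high-dimensional Gaussian distributions. *Journal of Multivariate Analysis* **137**.

[7] Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *Annals of Statistics* **39**.

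[8] Christ, M. (1984). Estimates for the $k$-plane transform. *Indiana University Mathematics Journal* **33**.

[9] Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I. North-Holland.

[10] Driver, B. K. (1992). A Cameron–Martin type quasi-invariance theorem for Brownian motion on a compact Riemannian manifold. *Journal of Functional Analysis* **110**.

[11] Föllmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*. Springer.

[12] Hoff, P. D. (2016). Limitations on detecting row covariance in the presence of column covariance. *Journal of Multivariate Analysis* **152**. arXiv:1512.09020.

[13] Kolmogorov, A. N. and Tikhomirov, V. M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk* **14**.

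[14] Kong, L., Luo, X., Xie, J., Zhu, L., and Zhu, H. (2024). A functional nonlinear mixed effects modeling framework for longitudinal functional responses. *Electronic Journal of Statistics* **18**.

[15] Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **49**.

[16] Luo, X., Zhu, L., Kong, L., and Zhu, H. (2015). Functional nonlinear mixed effects models for longitudinal image data. In *Information Processing in Medical Imaging*. Springer.

[17] Paouris, G. and Pivovarov, P. (2017). Randomized isoperimetric inequalities. In *Convexity and Concentration*. Springer. arXiv:1607.00519.

[18] Stein, M. L. (1999). *Interpolation of Spatial Data*. Springer.

[19] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

[20] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

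[21] Zhang, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. *Journal of the American Statistical Association* **99**.

[22] Zhang, X. and Wang, J.-L. (2016). From sparse to dense functional data and beyond. *Annals of Statistics* **44**.

[23] Zhu, H., Chen, K., Luo, X., Yuan, Y., and Wang, J.-L. (2019). FMEM: Functional mixed effects models for longitudinal functional responses. *Statistica Sinica* **29**.

[24] Zhu, H., Li, R., and Kong, L. (2012). Multivariate varying coefficient model for functional responses. *Annals of Statistics* **40**.
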